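# A Tractability Dichotomy for Robust Control of Partially Observed Systems with Additive Costs and a Fixed Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which performance criteria permit tractable finite-horizon control of a finite, partially observed system when the number of hidden states is fixed. A criterion may be any function of the distribution of the total cost that satisfies a one-sided Hölder condition. This includes the worst-case cost and every law-invariant convex risk measure. We assign an *order* to each criterion, using the linear recurrences satisfied by its subgradients. We prove that near-optimal randomized strategies with polynomially many memory states always exist if and only if this order is finite. For criteria that can be evaluated in polynomial time, finite order also gives a fully polynomial approximation scheme. Under the non-uniform exponential time hypothesis, infinite order rules out such a scheme, even for the optimal value of systems with 42 states. As an application, we show that among ambiguity sets given by a power divergence with a nontrivial radius, only the Kullback–Leibler ball has finite order.

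## I. Introduction

An agent who controls a partially observed system usually sees neither the state nor the cost accrued so far. Its memory of past observations can take exponentially many values and must be compressed. How far it can be compressed depends on how performance is measured. For the expected total cost, a belief on the state suffices, and approximate information states reduce it further [1]. For the worst-case total cost, Dave, Venkatesh, and Malikopoulos [2] developed a parallel theory, later extended to an infinite horizon [3]. They observed that the joint range of the state and the accrued cost can be replaced by one number per state. For a fixed number of states, this lowers the size of the dynamic program (DP) from exponential to polynomial in the number of cost levels [2, Remark 2].

The worst-case formulation is motivated by distrust of a prior distribution. Often, however, a prior is trusted in part. The agent may then guard against a ball of priors around a nominal one, or minimize a risk measure of the total cost. We seek to determine for which of these criteria a reduction to polynomial size remains possible, by any method.

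Several sufficient conditions are known. The exponential criterion has a finite-dimensional information state [4], and so do utilities that are finite sums of exponentials [5]. For a general utility, one can use the joint distribution of the state and the accrued cost [6], whose dimension is unbounded. Relative entropy constraints can be reduced by duality to a family of exponential criteria [7], which gives an approximation algorithm under perfect observation [8]. Sums of exponentials have also been used in stochastic combinatorial optimization [9].

The closest converse results concern specific recursions. Only exponential-polynomial moments can form finite families of expectations closed under the Bellman update [10], [11]. Among continuous criteria, essentially only linear and exponential utilities are optimized by the distributional Bellman recursion [12]. These results do not exclude other ways of compressing the memory or computing a strategy. Hardness results such as [13] apply to all algorithms, but let the number of states grow. We know of no earlier characterization of the criteria that admit small controllers or efficient approximation.

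This paper makes three contributions:

1. We introduce the order of a criterion and show that, under a Hölder condition, it decides tractability for a fixed number of states (Theorem 1). No convexity, differentiability, or time consistency is assumed.
2. For finite order, we construct near-optimal strategies of polynomial size (Theorem 2). For infinite order, we prove an unconditional lower bound on memory and a conditional lower bound on computation (Theorem 3).
3. We determine when the order is finite for smooth, strictly convex divergence balls, for expected utilities, and for concave distortion risk measures (Theorems 4 and 5). Some tractable criteria are not functions of the worst-case cost and finitely many expectations.

Section II presents the model, and Section III states the dichotomy. Section IV develops the approximate DP, and Section V gives the lower bounds. Section VI treats examples, and Section VII concludes. The longer proofs are in the appendices.

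## II. Model

### A. Notation and Preliminaries

A *law* is a finitely supported probability distribution on $[0,1]$. The largest point in the support of a law $\mu$ is $\max\mu$. We treat finitely supported signed measures as vectors and write $\langle f,\mu\rangle:=\sum_a f(a)\mu(a)$. Inequalities, absolute values, and positive and negative parts $\mu^\pm$ are taken entrywise. Convolution is denoted by $*$.

A *grid* is a set $\Gamma=\{0,1/G,\dots,m/G\}$, where $G\ge1$ and $0\le m\le G$ are integers. It is *full* if $m=G$. For $f\in\mathbb R^\Gamma$, let $f_i:=f(i/G)$. For $k\geq 1$, let $\Sigma_k\subseteq\mathbb R^\Gamma$ be the set of all $f$ for which there is a nonzero $p\in\mathbb R^{k+1}$ with
$$\sum_{j=0}^k p_jf_{i+j}=0,\qquad 0\le i\le m-k. \tag{1}$$
The *order* of $f$ is the least $k\ge1$ with $f\in\Sigma_k$.

An *exponential polynomial* is a real solution of a nontrivial homogeneous linear differential equation with constant coefficients. Equivalently, it is a real-valued finite linear combination of functions $a^je^{\theta a}$, with integers $j\geq0$ and $\theta\in\mathbb C$.

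**Lemma 1.** *The following properties hold.*

1. *$\Sigma_k$ is a closed cone containing the constants, and $\Sigma_k+\Sigma_j\subseteq\Sigma_{k+j}$.*
2. *For each $p\neq0$, the solutions of (1) form a space of dimension at most $k$. The set $\Sigma_k$ is a smooth image of a manifold of dimension at most $2k$. The solutions of recurrences with $p_k=1$ are dense in $\Sigma_k$.*
3. *An exponential polynomial has bounded order along all finite arithmetic progressions. Conversely, a continuous function on $[0,1]$ with order at most $k$ on all sufficiently fine full grids is an exponential polynomial.*

*Proof.* 1) Closedness follows by normalizing $p$ and using compactness. For sums, multiply the characteristic polynomials of the two recurrences.

2) If $m<k$, then $\Sigma_k=\mathbb R^\Gamma$ and the claims are immediate. Otherwise, the matrix of (1) has full row rank for every $p\ne0$. Its kernel has dimension $k$ and varies smoothly with $p$. These kernels form a rank-$k$ vector bundle over the $k$-sphere, whose image is $\Sigma_k$. Perturbing $p_k$ and rescaling gives density.

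3) If $f$ solves an equation of order $k$, then any $k+1$ translates of $f$ are linearly dependent, which gives (1). For the converse, write (1) as $\sum_{j=0}^k\gamma_j^GD_G^jf=0$, where $D_G$ is the forward difference quotient and $\max_j|\gamma_j^G|=1$. Along a subsequence, $\gamma^G\to\gamma\neq0$. For any $\chi\in C_c^\infty(0,1)$, summation by parts and convergence of Riemann sums give $\int f\sum_j(-1)^j\gamma_j\chi^{(j)}=0$. Thus $f$ is a distributional, and hence classical, solution of $\sum_j\gamma_jf^{(j)}=0$. ∎

### B. Problem Formulation

A *system* has finite sets $\mathcal X,\mathcal U,\mathcal Y$ of states, actions, and observations, and a horizon $T$. It is specified by a distribution of $(X_0,Y_0)$, kernels $P_t(x_{t+1},y_{t+1}\mid x_t,u_t)$ for $t<T$, and costs $c_t(x_t,u_t)\ge0$ for $t\le T$. We write $n:=|\mathcal X|$. The total cost is $A:=\sum_{t=0}^Tc_t(X_t,U_t)$.

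The agent's memory is $M_t=(Y_{0:t},U_{0:t-1})$. A *deterministic strategy* selects $U_t$ as a function of $M_t$. A *strategy* $\boldsymbol g$ is a mixture of deterministic strategies, one of which is drawn before time $0$, independently of the system. Let $\nu_{\boldsymbol g}$ be the resulting law of $A$. A *criterion* is a real function $\rho$ on laws, and we set
$$\mathcal J(\boldsymbol g):=\rho(\nu_{\boldsymbol g}),\qquad \mathcal J^*:=\inf_{\boldsymbol g}\mathcal J(\boldsymbol g).$$
A strategy is *$\epsilon$-optimal* if $\mathcal J(\boldsymbol g)\le\mathcal J^*+\epsilon$.

**Remark 1.** The problem of [2] is obtained by giving its uncontrolled inputs independent distributions of full support and choosing $\rho(\mu)=\max\mu$.

A *controller* is a deterministic strategy of the form $\Pi_0=\sigma_0(Y_0)$, $\Pi_{t+1}=\sigma_{t+1}(\Pi_t,Y_{t+1})$, and $U_t=g_t(\Pi_t)$. Its *size* is the largest number of values of any $\Pi_t$. A strategy has *size at most $S$* if it is a mixture of controllers of size at most $S$. In particular, every finite, recursively updated approximate information state gives a controller.

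**Problem 1.** Characterize the criteria for which, with $n$ fixed, $\epsilon$-optimal strategies of polynomial size exist, and those for which $\mathcal J^*$ can be approximated in polynomial time.

We make two assumptions throughout.

**Assumption 1.** The probabilities and costs are rational and are listed explicitly for each $t$, using $\ell$ bits in total. On every trajectory of positive probability, $A\le1$.

Assumption 1 fixes the scale of the costs and implies $T\le\ell$. Unless stated otherwise, "polynomial" means polynomial in $\ell$ and $1/\epsilon$, for fixed $\rho$ and $n$.

**Assumption 2.** There exist $L\ge1$ and $\beta\in(0,1]$ such that, for all $\delta\in(0,1]$,
$$\rho(\mu)\le\rho(\nu)+L\delta^\beta$$
whenever one of the following holds:

- **(R1)** $\mu$ and $\nu$ have a coupling under which the two costs differ by at most $\delta$;
- **(R2)** $(1-\delta)\mu\le\nu$;
- **(R3)** $\max\mu\le\max\nu$ and $\|\mu-\nu\|_1\le\delta\,\nu(\max\nu)$.

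Condition (R2) says that adding a rare event cannot make a law much better. It may make the law much worse, as it does for the worst-case cost. By (R1), any two values of $\rho$ differ by at most $L$. By (R2), $\rho$ is continuous on the laws with a given support.

**Lemma 2.** *Assumption 2 holds for every criterion that is Hölder continuous in the Wasserstein distance $W_1$. It holds with $L=\beta=1$ for every law-invariant convex risk measure, that is, every monotone, convex, law-invariant functional of bounded random costs on an atomless space with $\rho(A+c)=\rho(A)+c$.*

*Proof.* Each of (R1)–(R3) implies $W_1(\mu,\nu)\le\delta$, which proves the first claim.

For a convex risk measure, the bound under (R1) follows from monotonicity and the translation property. Under (R2), we may take $\delta$ rational by approximating it from above. Let $A\sim\mu$, and let $B$ be an independent Bernoulli variable with mean $1-\delta$. Then $\nu$ stochastically dominates $BA$. Moreover, $(1-\delta)A$ is an average of finitely many variables distributed as $BA$. Hence
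$$\rho(\nu)\ge\rho(BA)\ge\rho((1-\delta)A)\ge\rho(\mu)-\delta.$$
Under (R3), form $\nu'$ from $\min(\mu,\nu)$ by placing the missing mass at $\max\nu$. This law stochastically dominates $\mu$, and $(1-\delta)\nu'\le\nu$. Thus $\rho(\mu)\le\rho(\nu')\le\rho(\nu)+\delta$. ∎

## III. Marginal Utilities and the Dichotomy

In this section, we define the quantity that answers Problem 1. It uses a nonsmooth version of Machina's local utility function [14].

**Definition 1.** Let $\lambda$ be a law whose support is a grid $\Gamma$. A vector $f\in\mathbb R^\Gamma$ is a *marginal utility* of $\rho$ at $\lambda$ if
$$\rho(\mu)\ge\rho(\lambda)+\langle f,\mu-\lambda\rangle-o(\|\mu-\lambda\|_1) \tag{2}$$
as $\mu\to\lambda$ through laws on $\Gamma$. The *order of $\rho$* is the supremum of the orders of its marginal utilities, over all such $\Gamma$ and $\lambda$.

Thus, a marginal utility is a Fréchet subgradient. Where $\rho$ is differentiable, it is the gradient up to an additive constant. The worst-case cost is constant among laws with a given support, so it has order one. The expected cost has order two.

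We call $\rho$ *evaluable* if, for a rational law $\mu$, the number $\rho(\mu)$ can be computed within $\epsilon$ in time polynomial in $1/\epsilon$ and the description length of $\mu$. The *non-uniform exponential time hypothesis* (ETH) asserts that, for some $c>0$, 3-SAT with $N$ variables has no circuits of size $O(2^{cN})$.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

1. *The criterion $\rho$ has finite order.*
2. *For every $n$, there exist $C$ and $d$ such that every system with $n$ states has, for every $\epsilon\in(0,1)$, an $\epsilon$-optimal strategy of size at most $C(\ell/\epsilon)^d$.*
3. *Such a bound holds for the systems with 42 states, two actions, and two observations.*

*If $\rho$ is evaluable and the non-uniform ETH holds, they are also equivalent to the following.*

4. *For every $n$, some algorithm computes $\mathcal J^*$ within $\epsilon$ for all systems with $n$ states, in time polynomial in $\ell$ and $1/\epsilon$.*

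*Proof.* Theorem 2 below shows that 1) implies 2), and that it implies 4) for evaluable criteria. Clearly, 2) implies 3). If the order is infinite, the first part of Theorem 3 with $r>2d$ contradicts 3), and its second part contradicts 4). ∎

## IV. Approximate Dynamic Programs

In this section, we construct small strategies for criteria of finite order. We begin with linear objectives under a worst-case constraint. For a grid $\Gamma$, let $\mathcal D(\Gamma)$ be the finite set of deterministic strategies whose total cost lies in $\Gamma$ with probability one. A minimum over an empty set is $+\infty$.

**Lemma 3.** *Fix $n$ and $k$. Suppose we are given a system with $n$ states whose costs are multiples of $1/G$, a grid $\Gamma$ of spacing $1/G$, an integer $R\ge1$, and $\eta\in(0,1]$. In time polynomial in $\ell,G,R,1/\eta$, one can list a set of controllers $\mathcal D_0\subseteq\mathcal D(\Gamma)$ such that*
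$$\min_{\boldsymbol g\in\mathcal D_0}\langle v,\nu_{\boldsymbol g}\rangle\le(1+\eta)\min_{\boldsymbol g\in\mathcal D(\Gamma)}\langle v,\nu_{\boldsymbol g}\rangle \tag{3}$$
*for every $v\in\Sigma_k$ with $1\le v\le2^R$.*

*Proof.* See Appendix A. ∎

The proof combines the backward recursion of Smallwood and Sondik [15] with geometric trimming, as in [16]. The tables in this recursion have many entries, but (1) confines each row to a space of dimension at most $k$. We need a relative error in (3) because a robust criterion can give exponentially large weight to a rare outcome.

The main step is to pass from linear objectives to $\rho$. Since $\rho$ need not be convex or concave, optimizing a linearization need not bring us near a global optimum. We instead show that weight can be transferred from arbitrary strategies to $\mathcal D_0$ at a uniformly small marginal loss. A dimension count then limits the number of controllers required.

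**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\rho$ has order at most $k$. For fixed $n$, every system has an $\epsilon$-optimal strategy that is a mixture of at most $2k+1$ controllers of polynomial size. If $\rho$ is evaluable, such a strategy and an estimate of $\mathcal J^*$ within $\epsilon$ can be computed in polynomial time.*

*Proof.* See Appendix B. ∎

**Remark 2.** If $\rho$ is concave as a function of the law, some component of a mixture performs at least as well as the mixture. A single controller then suffices. This applies to all examples in Section VI.

## V. Lower Bounds

In this section, we show that one marginal utility of large order lets a system penalize any violation of many linear equations at once. The number of hidden states does not grow with the number of equations.

A *sign system* has 42 states, two actions, and two observations, and generates signs $Z_1,\dots,Z_N\in\{-1,1\}$ in order. Each sign is designated in advance as a *coin*, which is fair and independent of the past, or a *decision*, which is an action of the agent. Each observation is the most recent sign, starting with $Z_0=1$. Actions at other times have no effect.

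**Lemma 4.** *Suppose $\rho$ satisfies Assumption 2 and has order greater than $r+1$, where $r\ge1$. There exist $\rho_0\in\mathbb R$ and $c>0$ with the following property. Let $b(z)=b_0+\sum_{i=1}^Nz_ib_i$ with $b_i\in\mathbb Z^r$. Let $B\ge\sum_{i=0}^N\|b_i\|_1$ be a positive integer, and let $\Delta:=c/B^2$. For every designation of coins and decisions, there is a sign system in which all strategies satisfy*
$$\mathcal J(\boldsymbol g)\ge\rho_0+\Delta\,\mathbb P^{\boldsymbol g}\big(b(Z)\ne0\big)-\Delta/10, \tag{4}$$
$$\mathcal J(\boldsymbol g)\le\rho_0+\Delta/10\quad\text{if } b(Z)=0\text{ almost surely}. \tag{5}$$
*For fixed $\rho$ and $r$, this system can be constructed in time polynomial in $N$ and $\log (2B)$, given $O(\log (2B))$ bits of advice that depend only on $B$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Suppose $\rho$ satisfies Assumption 2.*

1. *Let the order of $\rho$ exceed $r+1$, where $r\geq1$. There exists $c'>0$ such that, for every $h\ge1$, some sign system of description length polynomial in $h$ has no $c'4^{-h}$-optimal strategy of size at most $2^{rh-1}$.*
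2. *If $\rho$ has infinite order and the non-uniform ETH holds, no algorithm computes $\mathcal J^*$ within $\epsilon$ for all sign systems in polynomial time.*

*Proof.* See Appendix D. ∎

## VI. Examples

### A. Ambiguous Priors

Let $\phi$ be strictly convex and continuously differentiable on $(0,\infty)$, with $\phi(1)=0$. Set $\phi(0):=\lim_{z\downarrow0}\phi(z)$ and $\bar y:=\lim_{z\to\infty}\phi'(z)$. Either limit may be $+\infty$. For a radius $\varrho>0$, define
$$\rho_{\phi,\varrho}(\mu):=\sup\Big\{\sum_a a\,z_a\mu(a)\ :\ z\ge0,\ \sum_az_a\mu(a)=1,\ \sum_a\phi(z_a)\mu(a)\le\varrho\Big\}. \tag{6}$$
By Jensen's inequality, this is the largest expected cost over all absolutely continuous perturbations of the nominal trajectory distribution with $\phi$-divergence at most $\varrho$. It is a law-invariant convex risk measure [17], so Assumption 2 holds.

If $\varrho\ge\phi(0)+\bar y$, the divergence constraint is redundant and (6) is the worst-case cost. We call the radii $0<\varrho<\phi(0)+\bar y$ *nontrivial*. Let $\phi^*(y):=\sup_{z\ge0}(yz-\phi(z))$.

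**Theorem 4.** *For $\phi$ as above and any nontrivial radius, $\rho_{\phi,\varrho}$ has finite order if and only if $\bar y=\infty$ and $\phi^*$ is an exponential polynomial.*

*Proof.* See Appendix E. ∎

Consider the power divergences $\phi_p(z)=(z^p-1)/(p(p-1))$, with $\phi_0(z)=-\log z$ and $\phi_1(z)=z\log z$.

- For $p<1$, we have $\bar y=0$.
- For $p>1$, the conjugate is constant on $(-\infty,0]$ but not on $\mathbb R$, so it is not analytic.
- For $p=1$, the conjugate is $e^{y-1}$.

Thus the Kullback–Leibler ball is the only member of this family with finite order. The $\chi^2$, Hellinger, and reverse Kullback–Leibler balls are subject to Theorem 3 at every nontrivial radius, however small. For $p=1$ and rational $\varrho$, evaluating (6) is a one-dimensional convex minimization [17], so Theorem 2 gives a fully polynomial approximation scheme.

**Remark 3.** The Kullback–Leibler criterion is not a function of the worst-case cost and finitely many expectations. If $d$ expectations sufficed, all marginal utilities on a grid would lie in a space of dimension at most $d+1$. However, Appendix E shows that, for each large $\theta$, a positive multiple of $e^{\theta a}$ is a marginal utility on all sufficiently fine full grids. Any $d+2$ of these are linearly independent on a fine grid. It is therefore essential that Definition 1 lets the recurrence vary with the law.

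### B. Utilities and Distortions

**Theorem 5.** *The following criteria satisfy Assumption 2 and are classified as stated.*

1. *For a Hölder continuous $f:[0,1]\to\mathbb R$, the criterion $\langle f,\mu\rangle$ has finite order if and only if $f$ is an exponential polynomial.*
2. *Let $\psi:[0,1]\to[0,1]$ be concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. The criterion $\int_0^1\psi(\mu((a,1]))\,da$ has finite order if and only if it is a convex combination of the expected cost and the worst-case cost.*

*Proof.* See Appendix F. ∎

For $\alpha\in(0,1)$, the choice $\psi(s)=\min(s/\alpha,1)$ gives the conditional value-at-risk. The choice $\psi(s)=\min(s+\alpha,1)$ for $s>0$ gives a total variation ball within the nominal support. Both have infinite order. Within the class of concave distortions, the criteria of [1] and [2] and their convex combinations are the only ones that always admit near-optimal strategies of polynomial size.

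## VII. Conclusion

We characterized the criteria, subject to Assumption 2, for which partially observed systems with a fixed number of states admit near-optimal strategies of polynomial size. For evaluable criteria, and under the non-uniform ETH, the same condition characterizes polynomial-time approximation of the optimal value. The degree of our polynomial bound grows with the number of states and the order, and we have not optimized it. Our lower bounds use time-varying systems. It remains open whether they hold for time-invariant systems, and how far the number 42 can be reduced.

## Appendix A - Proof of Lemma 3

We may assume that $1/\eta$ is an integer. Let $q:=(T+1)(|\mathcal Y|+1)$, $\tau:=\eta/(20q)$, and $\theta_j:=(1+\tau)^j$. Let $J$ be the least integer with $\theta_J>2^{R+2}$.

*Step 1: A short list of utilities.* A parameter $\pi\in\mathbb R^{2k}$ specifies $k$ initial values and the coefficients of a recurrence (1) with $p_k=1$. Let $v^\pi\in\mathbb R^\Gamma$ be the resulting sequence. Each entry is a nonconstant integer polynomial in $\pi$, with degree and coefficient bit length $O(G)$.

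We use the following property of cylindrical algebraic decomposition [18, Ch. 11]. For a family of rational polynomials in a fixed number of variables, one can compute a rational point realizing each realizable vector of strict signs. The time is polynomial in the number, degrees, and bit lengths of the polynomials.

Apply this to $v^\pi(a)-\theta_j$, for $a\in\Gamma$ and $0\le j\le J$. Let $\mathcal V$ consist of the resulting sequences with all entries in $(1,\theta_J)$.

Let $v$ be as in the lemma. By Lemma 1, some $v^\pi$ is within a factor $1+\tau$ of $2v$ in every entry. We may choose it so that no entry equals any $\theta_j$. The sample point with the same signs gives $v'\in\mathcal V$ with
$$(1+\tau)^{-2}\,2v\le v'\le(1+\tau)^2\,2v. \tag{7}$$

*Step 2: Tables.* Fix $v'\in\mathcal V$, and extend it by $+\infty$ above $\max\Gamma$. We use the convention $0\cdot\infty=0$. A *plan* at time $t<T$ consists of an action $u$ and a plan at time $t+1$ for each next observation. A plan at time $T$ is an action. The *table* of a plan is
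$$\alpha(x,a):=\mathbb E\Big[v'\Big(a+\sum_{s=t}^Tc_s(X_s,U_s)\Big)\,\Big|\,X_t=x\Big],\qquad x\in\mathcal X,\ a\in\Gamma.$$
We set $\alpha(x,a)=\infty$ for $a>\max\Gamma$. If the successor plans have tables $\alpha^y$, then
$$\alpha(x,a)=\sum_{y\in\mathcal Y}\sum_{x'\in\mathcal X}P_t(x',y\mid x,u)\,\alpha^y\big(x',a+c_t(x,u)\big). \tag{8}$$

Consider a row $\alpha(x,\cdot)$ of a table, or of a partial sum over $y$ in (8). It is a nonnegative combination of shifts of $v'$, with total weight at most one. Hence it is finite exactly on an initial segment of $\Gamma$. On that segment, it lies in $[0,\theta_J]$ and satisfies the recurrence of $v'$.

Define the *signature* of a table or partial sum as the array $\lfloor\log_{1+\tau}(1+\alpha(x,a))\rfloor$, with infinite entries recorded as such. There are at most $G+2$ choices for the finite segment of a row. Given the segment, the row lies in a fixed space of dimension at most $k$. Its signature is determined by the signs of $H=O(GR/\tau)$ affine functions on that space. These functions have at most $(2H+1)^k$ sign vectors. The number of signatures is therefore at most
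$$S:=\big((G+2)(2H+1)^k\big)^n.$$

*Step 3: The trimmed DP.* To *trim* a list, keep one member with each signature. Start with the trimmed list of plans at time $T$. At time $t<T$, for each action, build (8) one observation at a time. Try every retained successor plan, and trim the partial sums after each observation. Finally, merge the lists for all actions and trim once more. Each retained sum records the choices that produced it.

Trimming replaces an array $\alpha$ by an array $\alpha'$ with $1+\alpha'\le(1+\tau)(1+\alpha)$. For $C\geq1$, the relation $1+\alpha'\le C(1+\alpha)$ is preserved by adding a common nonnegative array and by averaging. By backward induction, every plan at time $0$ with table $\alpha$ has a retained counterpart with
$$1+\alpha'\le(1+\tau)^q(1+\alpha).$$
Since $\alpha\ge1$, this gives $\alpha'\le(2(1+\tau)^q-1)\alpha$.

For each initial observation, select the retained plan with the smallest conditional expectation of $\alpha(X_0,0)$. The retained plans are the internal states of a controller of size at most $S$. Include this controller in $\mathcal D_0$ if its expected value of $v'(A)$ is finite, which means that it belongs to $\mathcal D(\Gamma)$.

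Repeat the construction for all $v'\in\mathcal V$. By (7), the approximation factor is at most $(1+\tau)^4(2(1+\tau)^q-1)\le1+\eta$. All lists have polynomial length. All finite entries are exact sums of path probabilities times entries of $v'$, so their bit lengths are polynomial. ∎

## Appendix B - Proof of Theorem 2

Let $\epsilon\in(0,1)$. We obtain an error of $11\epsilon$, which suffices after rescaling. Choose $\delta\le1/4$ such that $L(2\delta)^\beta\le\epsilon$ and $1/\delta$ is an integer polynomial in $1/\epsilon$.

*Step 1: Reduction to a grid.* Let $G:=(T+1)/\delta$, and round each stage cost down to a multiple of $1/G$. By (R1), this changes the performance of each strategy by at most $\epsilon$. We work in the rounded system and denote its optimal value by $\hat{\mathcal J}^*$.

Take an $\epsilon$-optimal strategy. By Carathéodory's theorem, its law is a mixture of the laws of at most $G+1$ deterministic strategies. Delete the components of weight less than $\delta/(G+1)$ and renormalize. By (R2), the resulting law $\nu^\circ$ satisfies $\rho(\nu^\circ)\le\hat{\mathcal J}^*+2\epsilon$. Under a deterministic strategy, every possible trajectory has probability at least $2^{-\ell}$. Thus every atom of $\nu^\circ$ has mass at least $2^{-\ell}\delta/(G+1)$.

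Let $\Gamma=\{0,\dots,m/G\}$, where $m/G=\max\nu^\circ$, and let $\mathcal D:=\mathcal D(\Gamma)$. For a probability vector $w$ on $\mathcal D$, define
$$\nu_w:=\sum_{\boldsymbol g}w_{\boldsymbol g}\nu_{\boldsymbol g},\qquad \tilde\nu_w:=(1-(m+1)\kappa)\,\nu_w+\kappa\mathbf 1,\qquad\kappa:=\frac{2^{-\ell}\delta^2}{2(G+1)^2}.$$
Then $\tilde\nu_w$ is a law with $\tilde\nu_w\ge\kappa$ and $\tilde\nu_w\ge(1-\delta)\nu_w$. Write $\nu^\circ=\nu_{w^\circ}$. Since $\|\tilde\nu_{w^\circ}-\nu^\circ\|_1\le2(m+1)\kappa\le\delta\nu^\circ(\max\nu^\circ)$, condition (R3) gives
$$\rho(\tilde\nu_{w^\circ})\le\hat{\mathcal J}^*+3\epsilon. \tag{9}$$

*Step 2: Regularization.* We use a one-sided variant of quadratic inf-convolution [19]. Let $K_1:=L/\delta$ and $K_2:=2K_1/(\delta^2\kappa)^2$. Define
$$F(w):=\min_{\mu,s}\Big\{\rho(\mu)+K_1(s-1)+K_2\big\|(\tilde\nu_w-s\mu)^+\big\|_2^2\Big\}, \tag{10}$$
where $s\in[0,2]$ and $\mu$ ranges over laws on $\Gamma$ with $\mu\ge\kappa/2$. The objective is continuous and the domain is compact, so $F$ is continuous.

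Fix $w$ and a minimizer $(\mu,s)$. Comparison with $(\tilde\nu_w,1)$ gives $F(w)\le\rho(\tilde\nu_w)$ and
$$K_1(s-1)+K_2\|(\tilde\nu_w-s\mu)^+\|_2^2\le L.$$
Consequently, $s\le1+\delta$, and every entry of $(\tilde\nu_w-s\mu)^+$ is at most $\delta^2\kappa$. It follows that $s\mu\ge(1-\delta^2)\tilde\nu_w$, and hence
$$s\ge1-\delta^2,\qquad\mu\ge(1-\delta)\tilde\nu_w. \tag{11}$$
In particular, $(\mu,s)$ lies in the relative interior of the domain in (10). Using (R2) and $K_1(s-1)\ge-L\delta\ge-\epsilon$, we obtain
$$\rho(\tilde\nu_w)-2\epsilon\le F(w)\le\rho(\tilde\nu_w). \tag{12}$$

Set $f_w:=2K_2(\tilde\nu_w-s\mu)^+$. For any vectors $z,z'$,
$$\|(z')^+\|_2^2\le\|z^+\|_2^2+2\langle z^+,z'-z\rangle+\|z'-z\|_2^2.$$
Combining this inequality with optimality of $\mu$, we find that every law $\mu'$ on $\Gamma$ near $\mu$ satisfies
$$\rho(\mu')\ge\rho(\mu)+s\langle f_w,\mu'-\mu\rangle-K_2s^2\|\mu'-\mu\|_2^2.$$
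Thus $sf_w$ is a marginal utility, so $f_w\in\Sigma_k$. Optimality of $s$ gives $\langle f_w,\mu\rangle=K_1$. By (11), we have $\nu_w\le2\mu$. Therefore
$$0\le f_w\le2K_1/\kappa,\qquad\langle f_w,\nu_w\rangle\le2K_1. \tag{13}$$
Finally, using the same pair $(\mu,s)$ in the definition of $F(w')$ gives
$$F(w')\le F(w)+\langle f_w,\tilde\nu_{w'}-\tilde\nu_w\rangle+K_2\|\tilde\nu_{w'}-\tilde\nu_w\|_2^2. \tag{14}$$

*Step 3: Transfer to small controllers.* Apply Lemma 3 with order $k+1$, with $R:=\lceil\log_2(1+2K_1/\kappa)\rceil$, and with $\eta:=\epsilon/(2+4K_1)$. Both $R$ and $1/\eta$ are polynomial. For every $w$, the vector $v=1+f_w$ is covered by (3). By (13), some $\boldsymbol g_0\in\mathcal D_0$ therefore satisfies
$$\langle f_w,\nu_{\boldsymbol g_0}-\nu_{\boldsymbol g}\rangle\le\eta(1+2K_1)=\epsilon/2\qquad\text{for all }\boldsymbol g\in\mathcal D. \tag{15}$$

Let $w$ minimize $F(w)+\epsilon\,w(\mathcal D\setminus\mathcal D_0)$. Suppose that $w_{\boldsymbol g}>0$ for some $\boldsymbol g\notin\mathcal D_0$. Move a small weight $\omega$ from $\boldsymbol g$ to $\boldsymbol g_0$. By (14) and (15), the objective changes by at most $-\omega\epsilon/2+O(\omega^2)<0$, which is a contradiction. Hence $w$ is supported on $\mathcal D_0$, and
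$$\min_{w:\,\operatorname{supp}w\subseteq\mathcal D_0}F(w)\le F(w^\circ)+\epsilon. \tag{16}$$

*Step 4: Few components suffice.* Among the minimizers on the left of (16), choose $w^*$ with the smallest support, say $\mathcal I$. Suppose that $|\mathcal I|\ge2$. On the relative boundary of the simplex on $\mathcal I$, we have $F>F(w^*)$.

By compactness, for every sufficiently small $p\in\mathbb R^{\mathcal I}$ with zero sum, the function $F(w)-\langle p,w\rangle$ attains its minimum over this simplex at a relative interior point $w$. Apply (14) at $w$ in opposite tangent directions. This shows that $p$ is the orthogonal projection of
$$(1-(m+1)\kappa)\big(\langle f_w,\nu_{\boldsymbol g}\rangle\big)_{\boldsymbol g\in\mathcal I}$$
onto the zero-sum subspace. Thus a linear image of $\Sigma_k$ contains an open subset of a space of dimension $|\mathcal I|-1$.

A smooth image of a manifold has measure zero in a space of higher dimension. Lemma 1 therefore implies $|\mathcal I|\le2k+1$.

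*Step 5: The algorithm.* Round the weights of $w^*$ down to multiples of $\delta/(2k+1)$ and renormalize, obtaining $w'$. Then $(1-2\delta)\nu_{w'}\le\tilde\nu_{w^*}$. By (R2), (12), (16), and (9),
$$\rho(\nu_{w'})\le\rho(\tilde\nu_{w^*})+\epsilon\le F(w^*)+3\epsilon\le F(w^\circ)+4\epsilon\le\hat{\mathcal J}^*+7\epsilon.$$
This proves the existence claim.

For the algorithm, try all $m\le G$, compute the corresponding lists $\mathcal D_0$, and enumerate all mixtures of at most $2k+1$ members with weights of the above form. There are polynomially many candidates. The law of each is computed exactly by a forward recursion on the system state, controller state, and accrued cost.

Evaluate $\rho$ within $\epsilon$ on each law, and return the best candidate with its estimate. Evaluation adds at most $2\epsilon$ to the loss, and undoing the cost rounding adds another $2\epsilon$. The strategy is $11\epsilon$-optimal, and its estimate is within $11\epsilon$ of $\mathcal J^*$. ∎

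## Appendix C - Proof of Lemma 4

*Step 1: A positive quadratic form.* Let $k:=r+1$. Choose a marginal utility $f$ of order greater than $k$, at a law $\lambda$ with support $\Gamma=\{0,\dots,m/G\}$. Set $\rho_0:=\rho(\lambda)$.

Since $f\notin\Sigma_k$, we have $m\geq k$, and the Hankel matrix $(f_{i+j})_{0\le i\le k,\ 0\le j\le m-k}$ has linearly independent rows. Its rank is $r+2$. It represents the bilinear form $\langle f,\xi*\zeta\rangle$ on signed measures $\xi$ on $\{0,\dots,k/G\}$ and $\zeta$ on $\{0,\dots,(m-k)/G\}$.

Requiring each measure to have total mass zero lowers the rank by at most two. Hence there are zero-mass measures $\xi^1,\dots,\xi^r$ and $\zeta^1,\dots,\zeta^r$ for which $(\langle f,\xi^i*\zeta^j\rangle)_{i,j}$ is four times the identity matrix. Define
$$Q(v):=\Big(\sum_jv_j\xi^j\Big)*\Big(\sum_jv_j\zeta^j\Big),\qquad v\in\mathbb R^r.$$
After a small perturbation, these measures are rational, still have zero mass, and satisfy, for some $C>0$,
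$$\langle f,Q(v)\rangle\ge3\|v\|_2^2,\qquad\|Q(v)\|_1\le C\|v\|_2^2. \tag{17}$$

Let $\gamma:=c_0/B$, where $c_0>0$ is a small rational constant. Set $c:=c_0^2$, so that $\Delta=\gamma^2$. For $i=0,\dots,N$, define
$$\xi_i:=\gamma\sum_j(b_i)_j\xi^j,\qquad\zeta_i:=\gamma\sum_j(b_i)_j\zeta^j.$$
Let $\bar\xi:=\sum_i|\xi_i|$ and $\bar\zeta:=\sum_i|\zeta_i|$. Their total masses are $O(c_0)$, uniformly in $b$ and $B$. We take $c_0$ small enough that $\bar\xi*\bar\zeta\le\lambda/4$.

For any distribution of the signs, let $E:=\gamma^2\,\mathbb E[Q(b(Z))]$. This measure has zero mass and satisfies $|E|\le\bar\xi*\bar\zeta\le\lambda/4$. Also,
$$\|E\|_1\le C\gamma^2\,\mathbb E\|b(Z)\|_2^2\le Cc_0^2.$$
For sufficiently small $c_0$, inequality (2) holds with remainder $(2/C)\|E\|_1$. By (17) and integrality of $b(Z)$,
$$\rho(\lambda+E)\ge\rho_0+\gamma^2\,\mathbb E\|b(Z)\|_2^2\ge\rho_0+\Delta\,\mathbb P(b(Z)\ne0). \tag{18}$$
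If $b(Z)=0$ almost surely, then $E=0$.

Choose $\delta\in(0,1]$ with $L\delta^\beta\le\Delta/10$ and $\log(1/\delta)=O(\log(2B))$. As advice, take a rational law $\lambda'$ with $O(\log(2B))$ bits such that $|\lambda'-\lambda|\le\delta\lambda/4$. Both $\lambda+E$ and $\lambda'+E$ are at least $\lambda/2$, so (R2) applies in both directions. Thus
$$|\rho(\lambda'+E)-\rho(\lambda+E)|\le\Delta/10.$$
To obtain (4) and (5), it remains to build a sign system whose total cost, conditional on $Z=z$, has law $\lambda'+\gamma^2Q(b(z))$.

*Step 2: A mixture of convolutions.* Put $z_0=1$. For $s\in\{-1,1\}$, define
$$\alpha_s(z):=\sum_i(sz_i\xi_i)^+=\tfrac12\Big(\bar\xi+s\sum_iz_i\xi_i\Big).$$
Define $\alpha'_s(z)$ in the same way from the $\zeta_i$. These measures are nonnegative, and their masses do not depend on $s$ or $z$. The terms linear in $s$ cancel when we sum over $s$, so
$$\lambda'+\gamma^2Q(b(z))=(\lambda'-\bar\xi*\bar\zeta)+2\sum_{s=\pm1}\alpha_s(z)*\alpha'_s(z). \tag{19}$$
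All three terms on the right are nonnegative. At time $0$, the system secretly selects one of them as its *branch*, with probability equal to its mass.

*Step 3: Realization with 42 states.* Divide time into blocks $0,\dots,N$. Block $i$ has one step $(i,a,a')$ for each $(a,a')\in\Gamma^2$. Throughout this block, an observed binary register holds $Z_i$. At the transition to the next block, the register is overwritten by a coin or by the agent's action, as designated.

A *clock* is a hidden random time with a prescribed distribution. It is realized by a time-varying Markov chain on three states: before, ringing, and after.

In branch $s\in\{-1,1\}$, run two independent clocks. The first rings at step $(i,a,a')$ with probability proportional to
$$\xi_i^+(a)\,\xi_i^-(a')/\|\xi_i^+\|_1,$$
which is taken to be zero if $\xi_i=0$. On ringing, it charges $a$ if $sZ_i=1$, and $a'$ otherwise. Since $\|\xi_i^+\|_1=\|\xi_i^-\|_1$, its charge has law proportional to $\alpha_s(z)$. The second clock is defined in the same way from the $\zeta_i$. The sum of the two charges has law proportional to $\alpha_s(z)*\alpha'_s(z)$.

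In the remaining branch, one clock rings at $(0,a,a)$ with probability proportional to $(\lambda'-\bar\xi*\bar\zeta)(a)$, and charges $a$. Branches of zero mass can be defined arbitrarily.

The register, branch, and clocks use $2(9+9+3)=42$ states. Observations reveal only the signs, so the branch and clocks are independent of $Z$ under every strategy. The conditional law of the total cost is therefore (19), and the total cost lies in $\Gamma$. The horizon is $O(N+1)$, and all data are rational numbers computable in the stated time. ∎

## Appendix D - Proof of Theorem 3

*Part 1.* Use $rh$ coins $Z_{j,i}$ followed by $rh$ decisions $Z'_{j,i}$, where $1\le j\le r$ and $0\le i<h$. Define the $j$th coordinate of $b$ as
$$\sum_{i=0}^{h-1}2^i\,(Z_{j,i}-Z'_{j,i}).$$
Then $b=0$ exactly when the decisions reproduce the coins. Apply Lemma 4 with $B=r2^{h+1}$. The system has description length polynomial in $h$.

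An agent with unrestricted memory can reproduce all coins. By (5), $\mathcal J^*\le\rho_0+\Delta/10$.

Consider a controller of size $S$. Its internal state at the first decision determines all its decisions, because all later observations are its own earlier decisions. It can thus produce at most $S$ decision strings, and reproduces the coins with probability at most $S2^{-rh}$. The same bound holds for mixtures.

If $S\le2^{rh-1}$, then (4) gives $\mathcal J(\boldsymbol g)\ge\rho_0+2\Delta/5>\mathcal J^*+\Delta/4$. Since $\Delta/4$ is a positive constant times $4^{-h}$, the claim follows.

*Part 2.* The sparsification lemma [20] expresses a 3-CNF formula on $N$ variables, for any $\eta>0$, as a disjunction of at most $2^{\eta N}$ such formulas with $O_\eta(N)$ clauses each. It runs in time $2^{\eta N}\operatorname{poly}(N)$. Combine it with the linear-size reduction from 3-SAT to 1-in-3-SAT [21]. Under the non-uniform ETH, there is then a $c_1>0$ such that 1-in-3-SAT with $N$ variables and at most $N$ clauses has no circuits of size $O(2^{c_1N})$.

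Fix $r$ and such an instance. Encode true by $1$ and false by $-1$. For each clause, let $e(z)$ be one plus the sum of its three signed literals. Then $e(z)\in\{-2,0,2,4\}$, and $e(z)=0$ precisely when exactly one literal is true.

As in reductions to $k$-SUM [22], we pack these equations into a few integers. Split the clauses into $r$ groups of at most $h:=\lceil N/r\rceil$ clauses. Let the $j$th coordinate of $b(z)$ be $\sum_{i<h}5^ie_{j,i}(z)$, where the $e_{j,i}$ belong to group $j$ and missing terms are zero. No nonzero value of $e$ is divisible by five. Hence $b(z)=0$ if and only if $z$ satisfies the instance.

Apply Lemma 4 with $B=r5^h$ and with every sign a decision. If the instance is satisfiable, then $\mathcal J^*\le\rho_0+\Delta/10$. Otherwise, $\mathcal J^*\ge\rho_0+9\Delta/10$. An estimate within $\Delta/5$ distinguishes these cases. As advice, we use that of Lemma 4 and a rational number within $\Delta/10$ of $\rho_0+\Delta/2$. For fixed $r$, this advice depends only on $N$.

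A polynomial-time approximation algorithm would therefore give circuits of size $\operatorname{poly}(N)\,2^{O(N/r)}$, where the constant in the exponent depends only on the algorithm. Since $\rho$ has infinite order, $r$ can be arbitrarily large. This contradicts the choice of $c_1$. ∎

## Appendix E - Proof of Theorem 4

Write $\rho=\rho_{\phi,\varrho}$. For $q\in\mathbb R$ and $s>0$, let
$$f_{q,s}(a):=q+s\varrho+s\,\phi^*\big((a-q)/s\big).$$
The point $z\equiv1$ is strictly feasible in (6), so Lagrangian duality gives the standard formula [23]
$$\rho(\mu)=\inf_{q\in\mathbb R,\ s>0}\langle f_{q,s},\mu\rangle. \tag{20}$$

*Sufficiency.* Suppose $\phi^*$ is an exponential polynomial. By Lemma 1, there is a $k$ such that every $f_{q,s}$ belongs to $\Sigma_k$ on every grid.

Let $f$ be a marginal utility at a law $\lambda$ with support $\Gamma$. Take a minimizing sequence in (20) for $\lambda$. Applying (20) to point masses shows that $f_{q,s}(a)\ge a\ge0$. Since $\lambda$ has full support, the sequence is bounded in $\mathbb R^\Gamma$. It has a limit point $f'\in\Sigma_k$.

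For all laws $\mu$ on $\Gamma$, we have $\rho(\mu)\le\langle f',\mu\rangle$, with equality at $\lambda$. Together with (2), this gives $\langle f-f',\mu-\lambda\rangle\le o(\|\mu-\lambda\|_1)$. Hence $f-f'$ is constant, and $f\in\Sigma_{k+1}$.

*Necessity.* For $y<\bar y$, let $z(y)$ be the unique maximizer of $yz-\phi(z)$ over $z\ge0$. The function $z$ is continuous and nondecreasing, and $(\phi^*)'=z$. It tends to $0$ as $y\to-\infty$ and to $\infty$ as $y\uparrow\bar y$.

Take $y_-<y_+<\bar y$ such that $z_-:=z(y_-)<1<z_+:=z(y_+)$. The chord of $\phi$ between $z_-$ and $z_+$ has height
$$\frac{(z_+-1)\phi(z_-)+(1-z_-)\phi(z_+)}{z_+-z_-}$$
at $1$. This height tends to $\phi(0)+\bar y>\varrho$ as $y_-\to-\infty$ and $y_+\uparrow\bar y$. Fix any $y_-,y_+$ for which it exceeds $\varrho$.

On a full grid $\Gamma$, set $y_a:=y_-+a(y_+-y_-)$ and $z_a:=z(y_a)$. Consider the convex hull of the points $(z_a,\phi(z_a))$. Its upper boundary is the chord above. As the grid is refined, the height of its lower boundary at $1$ tends to $\phi(1)=0$. Thus, on every sufficiently fine grid, $(1,\varrho)$ lies in its interior. There is consequently a law $\lambda$ with support $\Gamma$ such that
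$$\sum_a\lambda(a)z_a=1,\qquad\sum_a\lambda(a)\phi(z_a)=\varrho. \tag{21}$$

Choose $s:=1/(y_+-y_-)$ and $q:=-sy_-$, so that $y_a=(a-q)/s$. The objective in (6) at the feasible vector $z$ equals $\langle f_{q,s},\lambda\rangle$. By (20), it also equals $\rho(\lambda)$.

We claim that $f_{q,s}$ is a marginal utility at $\lambda$. Since the convex hull has nonempty interior, there are two grid points $a_1,a_2$ with distinct positive values $z_{a_1},z_{a_2}$. The Jacobian determinant of (21) with respect to these two values is
$$\lambda(a_1)\lambda(a_2)\big(\phi'(z_{a_2})-\phi'(z_{a_1})\big)\neq0.$$
By the implicit function theorem, for every law $\mu$ on $\Gamma$ near $\lambda$, we can change these two values by $O(\|\mu-\lambda\|_1)$ to obtain a vector $z'$ satisfying (21) for $\mu$. Therefore
$$\rho(\mu)\ge\sum_aa\,z'_a\mu(a)=q+s\varrho+s\sum_a\mu(a)\big(y_az'_a-\phi(z'_a)\big)=\langle f_{q,s},\mu\rangle-o(\|\mu-\lambda\|_1).$$
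The last equality holds because $z_{a_1}$ and $z_{a_2}$ are stationary points of the corresponding functions $y_az-\phi(z)$. This proves the claim.

If $\rho$ has finite order, Lemma 1 now shows that $\phi^*$ is an exponential polynomial on $[y_-,y_+]$. These intervals can be chosen nested and exhausting $(-\infty,\bar y)$. By analyticity, the exponential polynomial is the same on all of them. Its derivative $z(y)$ is unbounded as $y\uparrow\bar y$, which forces $\bar y=\infty$. ∎

## Appendix F - Proof of Theorem 5

*Part 1.* By Jensen's inequality, the criterion is Hölder continuous in $W_1$, so Lemma 2 applies. On each grid, its marginal utilities are the restriction of $f$ plus arbitrary constants. The claim follows from Lemma 1.

*Part 2.* A concave distortion defines a law-invariant convex risk measure [24], so Lemma 2 applies again. If $\psi$ is affine on $(0,1)$, then $\psi(s)=\gamma+(1-\gamma)s$ on $(0,1]$ for some $\gamma\in[0,1]$. The criterion is then
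$$\gamma\max\mu+(1-\gamma)\sum_aa\,\mu(a).$$
Its marginal utilities are affine, so its order is at most two.

Suppose instead that $\psi$ is not affine on $(0,1)$ and that the order is at most $k$. On the full grid with $G=4k+1$,
$$\rho(\mu)=\frac1G\sum_{j=1}^G\psi(S_j),\qquad S_j:=\mu([j/G,1]).$$
Every sequence $1>S_1>\dots>S_G>0$ arises from a law of full support. If $\psi$ is differentiable at each $S_j$, there is a marginal utility with increments $f_j-f_{j-1}=\psi'(S_j)/G$. Increments inherit the recurrence (1). Hence $(\psi'(S_j))_{j=1}^G$ has order at most $k$.

Choose two differentiability points in $(0,1)$ at which $\psi'$ takes different values, and use each in turn as $S_{2k+1}$. Keep the other $S_j$ fixed at differentiability points, with $2k$ of them above both choices and $2k$ below. By Lemma 1, the difference of the two resulting derivative sequences has order at most $2k$.

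This difference has exactly one nonzero entry, with $2k$ zeros on each side. Substituting it into (1), with $2k$ in place of $k$, forces every coefficient to vanish. This is a contradiction, so the order is infinite. ∎
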